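# SPARSE POSITIVE DEFINITE MATRICES WITHOUT SPARSE OR HIERARCHICAL SQUARE ROOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite matrix with recursively low-rank (HSS) structure has a factorization $A=GG^*$ in which $G$ inherits the structure. We show that nothing comparable holds for sparse matrices, even if $G$ may be rectangular and $GG^*$ needs to match $A$ only within a fixed constant factor. For every $\varepsilon>0$, there are $n\times n$ matrices with at most $n^\varepsilon$ nonzeros per row and bounded condition number for which every such $G$ has $\Omega(n^2)$ nonzeros. There are also matrices with four nonzeros per row and condition number $n^{o(1)}$ for which every $G$ has $n^{2-o(1)}$ nonzeros. For these, $G$ needs rank $n^{1-o(1)}$ in any hierarchical format of depth and sparsity constant $n^{o(1)}$. On grids of dimension $d\ge3$, it follows that the worst-case fill of nested dissection is optimal among all square roots, up to a factor $n^{o(1)}$. For grid matrices of dimension $d\geq 2$ and condition number at most $\kappa$, we show that the worst-case rank of a square root in the standard $\mathcal H$ and $\mathcal H^2$ formats is of order $\min(n^{1/d},\sqrt\kappa)^{d-1}$, once this quantity exceeds a constant.

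**Key words.** Matrix square root, sparse matrix, hierarchical matrix, factor width, nested dissection, Gaussian sampling

**AMS subject classifications.** 65F50, 65F55, 15A23, 65C60

**1. Introduction.** Let $A$ be an $n\times n$ Hermitian positive definite matrix that can be stored in nearly linear space. We ask whether there is always a factorization

$$A=GG^* \tag{1.1}$$

in which $G$ is nearly as cheap. The main use of (1.1) is the generation of Gaussian vectors $Gy$ with covariance $A$. For this purpose $G$ need not be triangular or square, and equality may be relaxed to

$$A\preceq GG^*\preceq KA \tag{1.2}$$

for a constant $K$. Indeed, if $Gy$ is within total variation distance $1/10$ of the target, a comparison of one-dimensional marginals shows that $\sqrt2\,G$ satisfies (1.2) with $K=4$. Condition (1.2) also describes, up to scaling, every factored preconditioner that reduces the condition number to $K$.

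Chen [9] answered the question affirmatively for recursively low-rank compressed matrices. His $O(n)$ algorithm gives up triangularity and returns a factor with the structure of $A$. A related construction covers HODLR matrices [3]. These formats, however, need rank of order $n^{1-1/d}$ merely to hold the Laplacian of a $d$-dimensional grid. One would like the same principle for the $\mathcal H$ and $\mathcal H^2$ formats [16], or at least for sparse matrices.

There are reasons to expect it. A sparse graph can have quadratic Cholesky fill in every ordering [21], yet its Laplacian is the Gram matrix of the incidence matrix. Finite element matrices likewise have sparse rectangular factors. Matrices from elliptic problems have accurate hierarchical or sparse triangular factors [5, 22], and $\mathcal H^2$ factorizations are used at very large scale [20]. The classical lower bounds on fill [17, 21] concern elimination and say nothing about a general $G$.

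We show that the principle fails almost as badly as it can. Fix $K$, let $n$ be large, and let $G$ be any real or complex matrix, with any number of columns, that satisfies (1.2).

1. For every $\varepsilon>0$, some $A$ with at most $n^\varepsilon$ nonzeros per row and condition number $O_{\varepsilon,K}(1)$ forces $G$ to have $\Omega_\varepsilon(n^2)$ nonzeros (Theorem 5.1).
2. Some $A$ with at most four nonzeros per row and condition number $n^{o(1)}$ forces $G$ to have $n^{2-o(1)}$ nonzeros. It also forces rank $n^{1-o(1)}$ in every hierarchical format of depth and sparsity constant $n^{o(1)}$, however the cluster trees are chosen (Theorem 5.3).
3. For $d\ge3$, some polynomially conditioned matrix with a $3^d$-point stencil forces $n^{2-2/d-o(1)}$ nonzeros (Theorem 6.1). Nested dissection attains $O(n^{2-2/d})$.
4. For such stencils with $d\ge2$ and condition number at most $\kappa$, the worst-case rank of the best $G$ in the geometric $\mathcal H$ and $\mathcal H^2$ formats is of order $\min(n^{1/d},\sqrt\kappa)^{d-1}$, once this exceeds a constant (Theorem 7.1).

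These are worst-case statements about a factor stored in sparse or hierarchical form. They do not apply to a factor given as a long product of sparse matrices, as in iterative sampling [10].

The closest earlier work concerns factor width, the least $k$ such that (1.1) holds with at most $k$ nonzeros per column [7]. For dense $A$, linear factor width follows from restricted isometries [6], and Kumar and Volk [19] gave an explicit dense semidefinite matrix all of whose factors have $\Omega(n^2)$ nonzeros. For sparse $A$, the Sherali–Adams lower bounds of [8] can be read, by duality, as giving factor width $n^\gamma$ for a small $\gamma>0$. We know of no earlier bound close to $n^2$ nonzeros for a sparse $A$. The difficulty is that a sparse matrix has too few parameters for a counting argument, and its own columns are sparse vectors that span its range.

Our construction starts from the restricted isometry idea of [6] and amplifies it by a recursion. The recursion borrows from packed secret sharing [14], from circuits that resist probing [18], and from distance amplification for quantum codes [13]. The lower bound in item 4 develops the classical observation that chordless cycles obstruct local decompositions of semidefinite matrices [1]. The upper bound uses the IMS localization formula [11], with a correction similar to the one in [12].

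Section 2 defines the formats and a single property that excludes all of them. Section 3 reduces this property to the existence of certain quadratic identities, which Section 4 constructs. The main theorems are assembled in Section 5. Sections 6 and 7 treat grids, and Section 8 concludes.

**2. Square roots and compressed formats.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P^c$ for the complement of an index set.

DEFINITION 2.1. *Let $K\ge1$. A $K$-root of $A$ is a real or complex matrix $G$ with $n$ rows that satisfies* (1.2).

A partitioning tree [9] is a rooted tree of index sets, called clusters, in which the root is the full set and the children of a cluster partition it.

DEFINITION 2.2. *A matrix is $(r,s,h)$-hierarchical if there are partitioning trees of depth at most $h$ on its rows and on its columns, and a tree of blocks, such that*

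1. *every block is the product of a row cluster and a column cluster;*
2. *the root block is the whole matrix, and the children of a block partition it;*
3. *every block has at most $s$ children, and every cluster occurs in at most $s$ blocks;*
4. *every leaf block has rank at most $r$.*

We call $s$ the sparsity constant. No geometry is assumed, and the two cluster trees may be unrelated. The definition includes the structure of [9] and the HSS, HODLR, $\mathcal H$, and $\mathcal H^2$ formats, with $r$ the larger of the rank and the leaf size. Typically $s=O(1)$ and $h=O(\log n)$.

DEFINITION 2.3. *Let $0<k\le n$. A positive definite $A$ is $(k,q,K)$-hard if the following holds. For every $K$-root $G$, every partition of its columns into submatrices $G_1,\dots,G_p$, and all row sets $P_1,\dots,P_p$ with $|P_i|<k$,*

$$\sum_{i=1}^p\operatorname{rank}G_i(P_i^c,:)\ge q. \tag{2.1}$$

Hardness is unaffected by scaling $A$, and it persists when $k$ or $q$ is decreased.

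PROPOSITION 2.4. *Let $G$ be a $K$-root of a $(k,q,K)$-hard matrix. Then at least $q$ columns of $G$ have at least $k$ nonzeros each. If $G$ is $(r,s,h)$-hierarchical, then*

$$r\ge\frac{q\,k^2}{2s^5(h+1)^4n^2}. \tag{2.2}$$

*Proof.* Put each column in its own group. Let $P_i$ be its support if that has fewer than $k$ elements, and let $P_i$ be empty otherwise. The sum in (2.1) then counts the columns with at least $k$ nonzeros.

For (2.2), put $u=s(h+1)$. Every column lies in at most $u$ blocks. Call a block tall if it has at least $k/u$ rows. The sizes of the row clusters sum to at most $(h+1)n$, so there are at most $T=u^2n/k$ tall blocks. The root is tall, and so is the parent of any tall block. Call a block a frontier block if it is not tall but its parent is. There are at most $sT$ of these, and together with the tall leaves they partition $G$. Setting the frontier blocks to zero therefore leaves a matrix $G^\circ$ of rank at most $rT$.

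Group the columns according to the set of frontier blocks that they meet. Any two column clusters are nested or disjoint, so there are at most $sT+1\le2sT$ groups. Let $P_i$ be the union of the row sets of the frontier blocks that meet group $i$. Then $|P_i|<k$, and $G_i(P_i^c,:)$ is a submatrix of $G^\circ$. Hence $q\le2sT\cdot rT$, which is (2.2). ∎

LEMMA 2.5. *Suppose that $A'$ is positive definite and $H^TA'H=A$, where the real matrix $H$ has at most one nonzero in each row. If $A$ is $(k,q,K)$-hard, then so is $A'$.*

*Proof.* If $G'$ is a $K$-root of $A'$, then $G=H^TG'$ is a $K$-root of $A$. Given a row set $P_i'$ for $G'$, let $P_i$ be the set of nonzero columns of $H(P_i',:)$. Then $|P_i|\le|P_i'|$. Every row of $G_i(P_i^c,:)$ is a combination of rows of $G_i'$ outside $P_i'$. Thus (2.1) for $G$ implies (2.1) for $G'$. ∎

In particular, we may *pad* $A$ to $A\oplus\|A\|I$ without losing hardness or changing the condition number.

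**3. Obstructing factorization (1.1).** We look for a quadratic form that is nonnegative for a reason that no small set of coordinates reveals.

DEFINITION 3.1. *Let $k,\Gamma\ge1$. A hidden square with parameters $(q,k,\Gamma)$ is a triple $(L,S,F)$ of real matrices with $N$ columns, where $S$ is square and diagonal with entries in $\{0,1,-1\}$ and $F$ has $q$ rows, such that*

1. *$z^TSz=\|Fz\|^2$ whenever $Lz=0$;*
2. *for every set $P$ of fewer than $k$ coordinates, there is a real $N\times q$ matrix $W_P$ with*

$$LW_P=0,\qquad FW_P=I,\qquad W_P(P,:)=0,\qquad\|W_P\|\le\Gamma .$$

We call $Fz$ the output. On $\ker L$, the squared norm of the output is a signed sum of squares of coordinates. Yet any $k-1$ coordinates can be made to vanish without restricting the output. The constraints $Lz=0$ will be imposed by a penalty.

LEMMA 3.2. *Suppose that the nonzero singular values of $L$ lie in $[1/\beta,\alpha]$, where $\alpha,\beta\ge1$. Let $B$ be real symmetric with $\|B\|\le\gamma$, and suppose that $z^TBz\ge2\mu\|z\|^2$ on $\ker L$, where $0<\mu\le\gamma$. Then*

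$$A=B+\frac{3\beta^2\gamma^2}{\mu}L^TL$$

*satisfies $A\succeq\mu I$ and $\operatorname{cond}(A)\le4(\alpha\beta\gamma/\mu)^2$.*

*Proof.* Write $z=v+e$ with $v\in\ker L$ and $e\perp\ker L$. Then

$$z^TBz\ge2\mu\|v\|^2-2\gamma\|v\|\|e\|-\gamma\|e\|^2\ge\mu\|v\|^2-(\gamma^2/\mu+\gamma)\|e\|^2 .$$

The penalty contributes at least $3\gamma^2\|e\|^2/\mu\ge(\gamma^2/\mu+\gamma+\mu)\|e\|^2$. Hence $A\succeq\mu I$. Finally, $\|A\|\le\gamma+3\alpha^2\beta^2\gamma^2/\mu$. ∎

THEOREM 3.3. *Let $(L,S,F)$ be a hidden square with parameters $(q,k,\Gamma)$, and let $\alpha,\beta$ be as in Lemma 3.2. For $K\ge1$, put*

$$\mu=\frac{q}{16\Gamma^2KN},\qquad A=S+2\mu I+\frac{27\beta^2}{\mu}L^TL .$$

*Then $A$ is positive definite, $\operatorname{cond}(A)\le36(\alpha\beta/\mu)^2$, and $A$ is $(k,q/2,K)$-hard.*

*Proof.* Property 2 implies $q\le N$ and $k\le N$. In particular $\mu\le1$. Lemma 3.2 with $B=S+2\mu I$ and $\gamma=3$ gives the first two claims. On $\ker L$, and on its complexification,

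$$z^*Az=\|Fz\|^2+2\mu\|z\|^2. \tag{3.1}$$

Let $G_i$ and $P_i$ be as in Definition 2.3, and let $\rho$ be the sum in (2.1). Because $W_{P_i}$ vanishes on the rows $P_i$, the rank of $G_i^*W_{P_i}$ is at most that of $G_i(P_i^c,:)$. The common null space of these products in $\mathbb C^q$ thus has dimension $q'\ge q-\rho$. Let the columns of $E$ be an orthonormal basis of it.

Put $W=W_\emptyset$, and let $\Pi$ be the orthogonal projector onto $\ker L\cap\ker F$. The columns of $W-W_{P_i}$ lie in this subspace. Therefore

$$G_i^*WE=G_i^*(W-W_{P_i})E=G_i^*\Pi(W-W_{P_i})E,$$

and so $\|G_i^*WE\|_F\le2\Gamma\|G_i^*\Pi\|_F$. Square and sum over $i$. Using (3.1) and (1.2) at both ends, we obtain

$$q'\le\operatorname{tr}(E^*W^TAWE)\le\|G^*WE\|_F^2\le4\Gamma^2\|G^*\Pi\|_F^2\le4\Gamma^2K\operatorname{tr}(\Pi A\Pi)\le8\Gamma^2K\mu N=\frac q2 .$$

Hence $\rho\ge q/2$. ∎

**4. Constructing hidden squares.** We need $q$ and $k$ comparable with $N$, while $L$ stays sparse. The building block is one dense orthogonal matrix of moderate size.

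LEMMA 4.1. *There are absolute constants $\delta\in(0,1/4)$ and $m_0\ge 4/\delta$ with the following property. For $m\ge m_0$ and $b=\lfloor\delta m\rfloor$, there is an $m\times m$ orthogonal matrix $\begin{bmatrix}U\\V\end{bmatrix}$, where $U$ has $b$ rows, such that for all sets $P_1\subset\{1,\dots,m\}$ and $P_2\subset\{1,\dots,m-b\}$ of size at most $b$, some $m\times b$ matrix $T$ satisfies*

$$UT=I,\qquad T(P_1,:)=0,\qquad(VT)(P_2,:)=0,\qquad\|T\|\le2/\sqrt3. \tag{4.1}$$

*Proof.* Let $O$ be a Haar distributed orthogonal matrix. For fixed unit vectors $u,v$, the spherical cap estimate [4] gives $\Pr(|u^TOv|>1/4)\le2e^{-m/32}$. The unit sphere of $\mathbb R^{2b}$ has a $1/4$-net with at most $9^{2b}$ points. The norm of a $2b\times2b$ matrix is at most twice the largest modulus of its bilinear form on pairs of net points [23]. Hence the probability that some $2b\times2b$ submatrix of $O$ has norm above $1/2$ is at most

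$$2\left(\frac{9em}{2b}\right)^{4b}e^{-m/32}.$$

This is less than $1$ if $\delta$ is small and $m$ is large. Fix an $O$ with no such submatrix, and let $U$ consist of its first $b$ rows.

Stack $U$ and $V(P_2,:)$ to form a matrix $B$ with at most $2b$ orthonormal rows. Let $B_0$ be $B$ with the columns $P_1$ set to zero. Then

$$B_0B_0^T=I-B(:,P_1)B(:,P_1)^T\succeq\tfrac34I .$$

The matrix $B_0^T(B_0B_0^T)^{-1}$ is a right inverse of $B$, vanishes on the rows $P_1$, and has norm at most $2/\sqrt3$. Take $T$ to be its first $b$ columns. ∎

THEOREM 4.2. *Let $m\ge m_0$, $b=\lfloor\delta m\rfloor$, and $j\ge1$. There is a hidden square with parameters $(b^j,(b/2)^j,3^j)$ and $N\le(4m)^j$ such that*

1. *$L$ has at most $2jm$ nonzeros in each row and in each column;*
2. *$\|L\|\le2j$, and $L$ has a right inverse of norm at most $10^j$.*

*Proof.* We use induction on $j$, and show in addition that $N+R\le(4m)^j$, where $R$ is the number of rows of $L$. For $j=0$, take one coordinate, no constraints, and $S=F=1$.

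Let $(L,S,F)$ have parameters $(q,k,\Gamma)$. The coordinates of the new triple are the entries of four matrices

$$Z\in\mathbb R^{N\times m},\qquad\Phi\in\mathbb R^{R\times m},\qquad X\in\mathbb R^{N\times m},\qquad Y\in\mathbb R^{N\times(m-b)} .$$

The new constraints are

$$LZ-\Phi=0,\qquad\Phi U^T=0,\qquad(X-Z)U^T=0,\qquad Y-XV^T=0. \tag{4.2}$$

With a subscript $a$ denoting row $a$, the new quadratic form and the new output are

$$\sum_{a=1}^NS_{aa}\left(\|X_a\|^2-\|Y_a\|^2\right)\qquad\text{and}\qquad FZU^T\in\mathbb R^{q\times b}. \tag{4.3}$$

We check that this is a hidden square with parameters $(bq,bk/2,3\Gamma)$.

*The identity.* Under (4.2), orthogonality gives

$$\|X_a\|^2-\|Y_a\|^2=\|X_aU^T\|^2=\|Z_aU^T\|^2 .$$

The form in (4.3) is therefore the sum of $z^TSz$ over the columns $z$ of $ZU^T$. These columns lie in $\ker L$, because $LZU^T=\Phi U^T=0$. Hence the form equals $\|FZU^T\|_F^2$.

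*The hiding property.* Let $P$ be a set of fewer than $bk/2$ new coordinates. Call a row index $a$ heavy if $P$ contains more than $b$ entries of $(X_a,Y_a)$. Call a column index $t$ bad if $P$ contains at least $k/2$ entries of $Z(:,t)$. There are fewer than $k/2$ heavy indices and fewer than $b$ bad ones. For each $t$ that is not bad, let $P^{(t)}$ consist of the heavy indices together with those $a$ for which $Z_{at}$ belongs to $P$. Then $|P^{(t)}|<k$.

Let $\Theta\in\mathbb R^{q\times b}$ be the desired output. Take $T_0$ from (4.1), with $P_1$ the set of bad indices and $P_2$ empty. The matrix $\widetilde\Theta=\Theta T_0^T$ vanishes in the bad columns and satisfies $\widetilde\Theta U^T=\Theta$. Define

$$Z(:,t)=\begin{cases}0,&t\text{ bad},\\W_{P^{(t)}}\widetilde\Theta(:,t),&\text{otherwise},\end{cases}\qquad\Phi=0 .$$

Then $LZ=0$ and $FZU^T=\Theta$. Moreover, $Z$ vanishes on $P$ and in all heavy rows.

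For heavy $a$, put $X_a=0$. For any other $a$, take $T_a$ from (4.1), with $P_1$ and $P_2$ the positions of $P$ in $X_a$ and $Y_a$, and put $X_a=Z_aU^TT_a^T$. Finally, put $Y=XV^T$. All of (4.2) holds, and all coordinates in $P$ vanish. The solution depends linearly on $\Theta$, and

$$\|Z\|_F\le\tfrac2{\sqrt3}\Gamma\|\Theta\|_F,\qquad\|Y\|_F\le\|X\|_F\le\tfrac2{\sqrt3}\|Z\|_F .$$

Its norm is thus at most $3\Gamma\|\Theta\|_F$.

*Size and sparsity.* There are at most $m(3N+R)$ new coordinates and at most $m(N+2R)$ new constraints, so $N+R$ grows by a factor of at most $4m$. If $L$ has at most $D$ nonzeros in each row and column, inspection of (4.2) gives the bound $D+2m$ for the new constraint matrix.

*Norms.* Without the term $LZ$, the left sides of (4.2) define a map of norm at most $2$. Hence $\|L\|$ increases by at most $2$. Let $L^+$ be a right inverse of $L$ with norm at most $\beta$, where $\beta\ge1$. The system (4.2) with right sides $E_1,\dots,E_4$ is solved by

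$$\Phi=E_2U,\qquad Z=L^+(E_1+\Phi),\qquad X=Z+E_3U,\qquad Y=XV^T+E_4 .$$

This defines a right inverse of norm at most $1+2\beta+(2\beta+1)+(2\beta+2)\le10\beta$. ∎

**5. Sparse matrices without compressed square roots.** We now combine the two preceding sections.

THEOREM 5.1. *There is an absolute constant $C$ such that, for all integers $j\ge1$ and $n\ge C^j$ and every $K\ge1$, there is a real positive definite $n\times n$ matrix $A$ with the following properties:*

1. *$A$ has at most $j^2n^{2/j}$ nonzeros per row;*
2. *$\operatorname{cond}(A)\le C^jK^2$;*
3. *$A$ is $(C^{-j}n,C^{-j}n,K)$-hard.*

*In particular, every $K$-root of $A$ has at least $C^{-2j}n^2$ nonzeros. If it is $(r,s,h)$-hierarchical, then $r\ge C^{-3j}n/(2s^5(h+1)^4)$.*

*Proof.* Put $m=\lfloor n^{1/j}/4\rfloor$. If $C$ is large, then $m\ge m_0$, $m\ge n^{1/j}/8$, and $b\ge\delta m/2$. Apply Theorem 3.3 to the hidden square of Theorem 4.2, with $\alpha=2j$ and $\beta=10^j$. The resulting matrix has order $N\le n$, and we pad it to order $n$.

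Each row has at most $1+(2jm)^2\le j^2n^{2/j}$ nonzeros. Next,

$$\mu\ge\frac{b^j}{16\cdot9^jK(4m)^j}\ge\frac{(\delta/72)^j}{16K},$$

which gives the bound on the condition number. Both hardness parameters are at least $(b/2)^j\ge(\delta/32)^jn$. The last two assertions follow from Proposition 2.4. ∎

A fixed $j>2/\varepsilon$ gives the first result stated in the introduction. To reach a bounded number of nonzeros per row, we spread each unknown along a path.

LEMMA 5.2. *Let $A$ be real positive definite with $\operatorname{cond}(A)\le\kappa$. Replace each index by a path with $\ell\ge2$ vertices. For each pair $x\ne y$ with $A_{xy}\ne0$, choose one edge joining the path of $x$ to the path of $y$, so that no two chosen edges share a vertex. Then there is a real positive definite matrix $A'$, indexed by the vertices, such that*

1. *its off-diagonal nonzeros lie on path edges and chosen edges;*
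2. *$\operatorname{cond}(A')\le256\kappa^2\ell^4$;*
3. *it is $(k,q,K)$-hard whenever $A$ is.*

*Proof.* Scale so that $\|A\|=1$. Let the columns of $H$ be the indicator vectors of the paths. Form a symmetric matrix $B$ by placing $A_{xy}$ on the chosen edge for $x,y$, and $A_{xx}$ at the first vertex of the path of $x$. Then $H^TBH=A$. Each row of $B$ has at most two nonzeros, each of modulus at most $1$, so $\|B\|\le2$.

Let $L$ be the oriented incidence matrix of the paths. Its null space is the range of $H$, and its nonzero singular values lie in $[2\sin(\pi/2\ell),2]\subset[1/\ell,2]$. For $z=Hx$ we have $z^TBz=x^TAx\ge\|z\|^2/(\kappa\ell)$. Apply Lemma 3.2 with $\alpha=\gamma=2$, $\beta=\ell$, and $\mu=1/(2\kappa\ell)$. The resulting $A'$ has the first two properties. It satisfies $H^TA'H=A$, so Lemma 2.5 gives the third. ∎

THEOREM 5.3. *There is an absolute constant $C$ such that the following holds for every $K\ge1$ and all sufficiently large $n$. With $\Lambda=\exp(C\sqrt{\log n})$, there is a real positive definite $n\times n$ matrix that has at most four nonzeros per row, has condition number at most $\Lambda$, and is $(n/\Lambda,n/\Lambda,K)$-hard.*

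*Every $K$-root of this matrix has at least $n^2/\Lambda^2$ nonzeros. If it is $(r,s,h)$-hierarchical, then $r\ge n/(2\Lambda^3s^5(h+1)^4)$.*

*Proof.* Put

$$j=\lceil\sqrt{\log n}\,\rceil,\qquad\ell=\lfloor e^{3\sqrt{\log n}}\rfloor,\qquad n_0=\lfloor n/\ell\rfloor .$$

For large $n$, Theorem 5.1 applies with order $n_0$, and $K\le e^{\sqrt{\log n}}$. The matrix it provides has at most $j^2e^{2\sqrt{\log n}}\le\ell$ nonzeros per row, so the edges in Lemma 5.2 can be chosen disjoint. Each vertex then has at most three neighbors. Apply that lemma and pad to order $n$. The condition number, and the ratio of $n$ to each hardness parameter, are at most $\exp(O(\sqrt{\log n}))$. Proposition 2.4 completes the proof. ∎

Some growth of the condition number is unavoidable here. If $\operatorname{cond}(A)\le\kappa$ with $\kappa\ge2$, Chebyshev approximation of the square root gives a polynomial in $A$ of degree $O(\sqrt\kappa\log\kappa)$ that is a $2$-root. This root is sparse when both $\kappa$ and the number of nonzeros per row are bounded. For the matrices of Theorem 5.3, it can be applied to a vector in $n^{1+o(1)}$ operations, although it cannot be stored in any of the formats above with fewer than $n^{2-o(1)}$ nonzeros or with rank below $n^{1-o(1)}$.

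**6. Comparison with nested dissection.** A *grid matrix* is a positive definite matrix indexed by $\{1,\dots,M\}^d$, with $n=M^d$, such that $A_{xy}=0$ whenever $\|x-y\|_\infty>1$. For $d\ge3$, nested dissection [15, 21] gives every grid matrix an exact factor with $O(n^{2-2/d})$ nonzeros. No other kind of square root can lower this exponent.

THEOREM 6.1. *Fix $d\ge3$ and $K\ge1$. There is a constant $C$ such that, for all sufficiently large $M$, some real grid matrix has condition number at most $n^{4/d}\exp(C\sqrt{\log n})$, and all its $K$-roots have at least*

$$n^{2-2/d}\exp(-C\sqrt{\log n})$$

*nonzeros.*

*Proof.* We use the following routing results [2]. Place one token on each vertex of a graph, and in each round allow swaps along disjoint edges. Let $rt$ denote the number of rounds needed to realize an arbitrary permutation. A path with $a$ vertices has $rt\le a$, and a Cartesian product satisfies $rt(\mathcal G\times\mathcal G')\le2\,rt(\mathcal G)+rt(\mathcal G')$. Hence $(2d-3)a$ rounds suffice on the grid $\{1,\dots,a\}^{d-1}$.

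Put $a=\lfloor M/(8d)\rfloor$ and take the matrix of Theorem 5.3 of order $a^{d-1}$. Regard its indices as tokens on this grid. Its graph has maximum degree at most three, so greedy edge coloring splits it into five matchings. For each matching there is an arrangement of the tokens in which matched tokens are adjacent: place the pairs consecutively along a Hamiltonian path of the grid.

Pass through the five arrangements in turn, using exactly $(2d-3)a$ rounds, some possibly idle, for each transition. Regard time as the last coordinate. The tokens trace disjoint paths in $\{1,\dots,M\}^d$, each with $\ell=1+4(2d-3)a\le M$ vertices. Consecutive vertices of a path are at distance one in the maximum norm. Join two matched tokens at the time when the arrangement for their matching occurs. The joining edges are disjoint and also have length one.

Lemma 5.2, followed by padding on the unused sites, gives a grid matrix with the stated condition number. It is hard with both parameters at least $a^{d-1}\exp(-O(\sqrt{\log n}))$. Now apply Proposition 2.4. ∎

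**7. Rank under strong admissibility.** For the usual geometric formats, the worst-case rank can be determined up to constants, together with its dependence on conditioning.

Let $M$ be a power of two, and subdivide the grid into dyadic cubes. Two cubes of equal size are *separated* if they neither coincide nor touch, even at a corner. Let $\operatorname{far}(Q)$ be the union of the cubes separated from $Q$. Assign each column of $G$ to a grid site in any way, and let $J_Q$ be the set of columns assigned to a region $Q$.

The *$\mathcal H$-rank* of $G$ is the largest rank of $G(Q,J_{Q'})$ over separated pairs $Q,Q'$. The *$\mathcal H^2$-rank* is the largest rank among the matrices $G(Q,J_{\operatorname{far}(Q)})$ and $G(\operatorname{far}(Q),J_Q)$, which is the rank needed for nested bases. It is at least the $\mathcal H$-rank. A grid matrix itself has both ranks equal to zero.

THEOREM 7.1. *Let $d\ge2$, $K\ge1$, $\kappa\ge1$, and $\ell=\min(M,\sqrt\kappa)$.*

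1. *Every grid matrix with condition number at most $\kappa$ has an exact factorization* (1.1) *in which $G$ has at most $2^dn$ columns and $\mathcal H^2$-rank at most $C_d\,\ell^{d-1}$.*
2. *There are constants $C_{d,K},c_{d,K}>0$ such that, if $\ell\ge C_{d,K}$, some real grid matrix with condition number at most $\kappa$ has the following property. Every $K$-root, under every assignment of its columns, has $\mathcal H$-rank at least $c_{d,K}\,\ell^{d-1}$.*

In the proofs, $C$ and $c$ denote positive constants that depend only on $d$.

*Proof of part 1.* For an integer $w\ge2$, put $\theta_0(t)=|\cos(\pi t/2w)|$ and $\theta_1(t)=|\sin(\pi t/2w)|$. For $\sigma\in\{0,1\}^d$, let $D_\sigma$ be the diagonal matrix with entries $\prod_i\theta_{\sigma_i}(x_i)$. Neither the sine nor the cosine changes sign strictly between consecutive integers. Hence, for $\|x-y\|_\infty\le1$,

$$\omega_{xy}:=\sum_\sigma(D_\sigma)_{xx}(D_\sigma)_{yy}=\prod_{i=1}^d\cos\frac{\pi(x_i-y_i)}{2w}.$$

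Define $A'_{xy}=A_{xy}/\omega_{xy}$ for such pairs, and $A'_{xy}=0$ otherwise. Then

$$A=\sum_\sigma D_\sigma A'D_\sigma,\qquad\|A'-A\|\le C\|A\|/w^2 .$$

We can thus choose $w=O_d(\sqrt\kappa)$ so that $A'$ is positive definite.

Let $B_\sigma$ be the restriction of $A'$ to the support of $D_\sigma$. It is block diagonal, with blocks indexed by boxes of side less than $2w$. Order the sites so that every dyadic cube is an interval, and let $T_\sigma$ be the Cholesky factor of $B_\sigma$ in this order. Extend $T_\sigma$ by zero rows, and assign each column to the site of its pivot. The matrices $D_\sigma T_\sigma$, placed side by side, form a $G$ that satisfies (1.1).

Each $T_\sigma$ has the block diagonal structure of $B_\sigma$. The matrices defining the $\mathcal H^2$-rank therefore vanish for cubes of side at least $2w$. Consider a cube $Q$ of side $a<2w$. Drop the subscript $\sigma$, restrict all index sets to the support, and let $E$ and $F$ be the sites before and after $Q$. Then

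$$T_{QE}=B_{QE}T_{EE}^{-*},\qquad T_{FQ}=\left(B_{FQ}-B_{FE}B_{EE}^{-1}B_{EQ}\right)T_{QQ}^{-*},$$

while $T_{QF}$ and $T_{EQ}$ vanish. Both displayed matrices have rank at most $\operatorname{rank}B(Q^c,Q)\le2da^{d-1}$. Since $a\le\min(M,2w)$, summing over $\sigma$ gives the claim. ∎

*Proof of part 2.* Let $\eta\le1/32$ be a power of two, to be fixed in terms of $d$ and $K$. Let $a$ be the largest power of two not exceeding $\min(M,\sqrt{\eta^3\kappa/5})$. If $\ell$ is large enough, then $\eta a\ge1$. Also, $a$ is at least $\ell$ times a positive constant depending on $\eta$.

*The matrix.* Tile the grid with dyadic cubes of side $a$. In each tile, and in each plane parallel to the first two axes, take the boundaries of the squares $\{i,\dots,a+1-i\}^2$ for $1\le i\le a/4$. This gives $(M/a)^da^{d-1}/4$ disjoint rings, each of some length $\nu\in[2a,4a]$.

Number the sites of a ring consecutively, and extend vectors on it by $z_{t+\nu}=-z_t$. The form

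$$\mathcal E_0(z)=\sum_{t=0}^{\nu-1}|z_{t+1}-z_t|^2-4\sin^2\!\left(\frac{\pi}{2\nu}\right)\|z\|^2$$

is positive semidefinite. Its null space is spanned by $\cos(\pi t/\nu)$ and $\sin(\pi t/\nu)$. Let $A$ be the direct sum of the forms $\mathcal E(z)=\mathcal E_0(z)+\eta^3a^{-2}\|z\|^2$ over all rings, and of the identity on the remaining sites. It is a grid matrix with $\operatorname{cond}(A)\le5a^2/\eta^3\le\kappa$.

*Test vectors.* On a ring $R$, the vector $u_R(t)=\cos(3\pi t/\nu)$ satisfies

$$\mathcal E(u_R)\ge2\nu\left(\sin^2\frac{3\pi}{2\nu}-\sin^2\frac{\pi}{2\nu}\right)\ge\frac ca. \tag{7.1}$$

Let $\mathcal Q$ be the set of dyadic cubes of side $\eta a$. For $Q\in\mathcal Q$, let $Q^+$ be the complement of $\operatorname{far}(Q)$, a box of side at most $3\eta a$. Each ring meets $Q^+$ for at most $C/\eta$ cubes $Q$, and each nonempty intersection is an arc of at most $6\eta a$ sites. For each such pair we construct a vector $v_{R,Q}$, supported on $R$, with

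$$v_{R,Q}=u_R\ \text{ on }R\cap Q^+,\qquad\mathcal E(v_{R,Q})\le C\eta^3/a. \tag{7.2}$$

Choose $t_0$ in the arc. Let $\psi$ be the combination of $\cos(\pi t/\nu)$ and $\sin(\pi t/\nu)$ that has the same value and derivative as $u_R$ at $t_0$, with $t$ regarded as a real variable. Then $|\psi|\le3$. For $|t-t_0|\le13\eta a$, Taylor's theorem gives

$$|u_R-\psi|\le C\eta^2,\qquad|(u_R-\psi)'|\le C\eta/a .$$

Let $\chi$ be the piecewise linear cutoff that equals $1$ for $|t-t_0|\le6\eta a$ and $0$ for $|t-t_0|\ge12\eta a$. Put $v_{R,Q}=\psi+\chi(u_R-\psi)$ on the period centered at $t_0$. The second term has at most $C\eta a$ nonzero differences, each of size at most $C\eta/a$. Since $\psi$ is in the null space of $\mathcal E_0$, we get $\mathcal E_0(v_{R,Q})\le C\eta^3/a$. Together with $\|v_{R,Q}\|^2\le Ca$, this proves (7.2).

*Counting.* Let $G$ be a $K$-root with $\mathcal H$-rank $r$. For complex coefficients $\xi_R$, put

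$$u=\sum_R\xi_Ru_R,\qquad v_Q=\sum_{R:\,R\cap Q^+\ne\emptyset}\xi_Rv_{R,Q}.$$

Impose two families of linear conditions on $\xi$.

(i) Require $G(Q_1,J_{Q_2})^*u(Q_1)=0$ for every separated pair $Q_1,Q_2$ of side at least $\eta a$ whose parents are not separated.

(ii) Require $G(Q_1,J_Q)^*v_Q(Q_1)=0$ for every separated pair $Q_1,Q\in\mathcal Q$ such that $Q_1$ meets a ring that meets $Q^+$.

Each condition amounts to at most $r$ scalar equations. Summing over levels, there are at most $C(M/\eta a)^d$ conditions of type (i). There are at most $C\eta^{-d}(M/\eta a)^d$ of type (ii).

Fix $Q\in\mathcal Q$. The cubes $Q_1$ that are paired in (i) with some $Q_2\supseteq Q$ partition $\operatorname{far}(Q)$. Hence (i) removes the contribution of $\operatorname{far}(Q)$ to $G(:,J_Q)^*u$, and (ii) removes its contribution to $G(:,J_Q)^*v_Q$. Since $u=v_Q$ on $Q^+$, the two products are equal. By (1.2), (7.1), and (7.2),

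$$\frac ca\|\xi\|^2\le u^*Au\le\|G^*u\|^2=\sum_{Q\in\mathcal Q}\|G(:,J_Q)^*v_Q\|^2\le K\sum_{Q\in\mathcal Q}v_Q^*Av_Q\le\frac{CK\eta^2}{a}\|\xi\|^2 .$$

Fix $\eta$ so that $CK\eta^2<c$. Then the conditions force $\xi=0$, so there are at least as many scalar equations as rings:

$$Cr\,\eta^{-2d}(M/a)^d\ge(M/a)^da^{d-1}/4 .$$

This gives $r\ge c_{d,K}\,\ell^{d-1}$. ∎

When $\kappa\ge M^2$, the lower bound has the order $n^{1-1/d}$. This is the rank at which every grid matrix already fits the structure of [9]. In the worst case, therefore, strong admissibility improves the rank of a square root by no more than a constant factor.

**8. Concluding remarks.** Dropping triangularity removes the fill for graph Laplacians and yields the structured factorization of [9], but it does not produce compressed square roots in general. Sparsity of $A$ and a subpolynomial condition number are compatible with every approximate square root being almost dense and having almost full hierarchical rank. On grids, the worst-case exponents are those of the existing tree-based methods. A guarantee for a sparse or hierarchical factorization in higher dimensions must therefore use more than positive definiteness and the format of $A$. Ellipticity is one such additional assumption, and Theorem 7.1 shows how much a bound on the condition number provides.

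Two questions remain open. The first is whether $\Omega(n^2)$ nonzeros can be forced with a bounded number of nonzeros per row of $A$. The second is whether every sparse positive definite matrix, however ill conditioned, has a $2$-root that is a product of matrices with $n^{1+o(1)}$ nonzeros in total. Our lower bounds do not exclude this.

**REFERENCES**

[1] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra Appl., 107 (1988), pp. 101–149.

[2] N. Alon, F. R. K. Chung, and R. L. Graham, *Routing permutations on graphs via matchings*, SIAM J. Discrete Math., 7 (1994), pp. 513–530.

[3] S. Ambikasaran and M. O'Neil, *Fast symmetric factorization of hierarchical matrices with applications*, arXiv:1405.0223, 2014.

[4] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

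[5] M. Bebendorf, *Why finite element discretizations can be factored by triangular hierarchical matrices*, SIAM J. Numer. Anal., 45 (2007), pp. 1472–1494.

[6] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun, *Sparse PSD approximation of the PSD cone*, Math. Program., 191 (2022), pp. 981–1004.

[7] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, *On factor width and symmetric H-matrices*, Linear Algebra Appl., 405 (2005), pp. 239–248.

[8] M. Charikar, K. Makarychev, and Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, in Proc. STOC, 2009.

[9] J. Chen, *Computing square root factorization for recursively low-rank compressed matrices*, IBM Research Report RC25499, 2014.

[10] E. Chow and Y. Saad, *Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions*, SIAM J. Sci. Comput., 36 (2014), pp. A588–A608.

[11] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.

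[12] M. A. Dritschel, *On factorization of trigonometric polynomials*, Integral Equations Operator Theory, 49 (2004), pp. 11–42.

[13] S. Evra, T. Kaufman, and G. Zémor, *Decodable quantum LDPC codes beyond the square root distance barrier using high dimensional expanders*, in Proc. FOCS, 2020.

[14] M. Franklin and M. Yung, *Communication complexity of secure computation*, in Proc. STOC, 1992.

[15] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[16] W. Hackbusch, *Hierarchical Matrices: Algorithms and Analysis*, Springer, 2015.

[17] A. J. Hoffman, M. S. Martin, and D. J. Rose, *Complexity bounds for regular finite difference and finite element grids*, SIAM J. Numer. Anal., 10 (1973), pp. 364–369.

[18] Y. Ishai, A. Sahai, and D. Wagner, *Private circuits: Securing hardware against probing attacks*, in Proc. CRYPTO, 2003.

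[19] M. Kumar and B. L. Volk, *Lower bounds for matrix factorization*, Comput. Complexity, 30 (2021).

[20] T. Liang, C. Chen, J. Demmel, and Y. Liu, *Scaling H2 factorization to billion-unknown three-dimensional problems*, arXiv:2610.30131, 2026.

[21] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

[22] F. Schäfer, M. Katzfuss, and H. Owhadi, *Sparse Cholesky factorization by Kullback–Leibler minimization*, SIAM J. Sci. Comput., 43 (2021), pp. A2019–A2046.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
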